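# ON THE EXACT RANGE OF LOCALLY LINEAR ESTIMATION IN A STOCHASTIC SYSTEM WITH AVERAGING

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; Secondary 62M05, 60J60.

*Key words and phrases.* Averaging, hidden fast component, locally linear smoother, bandwidth selection, lower bound.

**Abstract.** Liptser and Spokoiny estimated the averaged drift of a scalar two-scale diffusion with Lipschitz coefficients by a locally linear smoother. They required $\varepsilon T/h^2$ to be small, where $\varepsilon$ is the fast time scale, $T$ the observation time and $h$ the bandwidth. We show that, for $1/T\le h\to0$ and on an event of regular design, their Gaussian deviation bound holds asymptotically for all such systems if and only if $T\min(\varepsilon h,\varepsilon^2/h)\to0$. For their data-driven bandwidth, on a grid reaching down to $1/T$, the threshold is $T\varepsilon^{3/2}\asymp\log\log T$. In an explicit example the error rises from at most $\varepsilon^{3/4+o(1)}$ to order $\varepsilon^{1/2}$ as $T$ grows past this threshold. For twice differentiable drifts, no procedure whose long-run limit depends only on one-time statistics can guarantee an error smaller in order than $\varepsilon^{2/3}$. A smoother with a short delay passes this barrier.

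## 1. Introduction

Let $w,W$ be independent Wiener processes, and let the scalar processes $X,Y$ start from a fixed point and satisfy

$$dX_t=f(X_t,Y_t)\,dt+g(X_t,Y_t)\,dw_t,\qquad \varepsilon\,dY_t=F(Y_t)\,dt+\sqrt\varepsilon\,G(Y_t)\,dW_t.\tag{1.1}$$

The coefficients are unknown, and the data consist of the path of $X$ on $[0,T]$. Write $\bar a=\int a(y)p(y)\,dy$, where $p$ is the invariant density of $Y$. The target is the value of $\bar f(u)=\int f(u,y)p(y)\,dy$ at a given point, which we take to be $0$.

Liptser and Spokoiny (2000), cited below as LS with the numbering of the preprint, proved a Gaussian deviation bound for a locally linear smoother. They also proved an oracle inequality for a bandwidth chosen by the method of Lepski, Mammen and Spokoiny (1997). Both results require $\varepsilon T/h^2$ to be small. For the usual bandwidth $h=T^{-1/5}$ this means $T\ll\varepsilon^{-5/7}$. We determine how far this condition can be relaxed.

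The obstacle is that the regressor $X_t$ is correlated with the hidden variable $Y_t$ through the volatility. When $g$ is only Lipschitz, as in LS, this correlation can put a false peak of height and width $\sqrt\varepsilon$ into the apparent drift. Smoothing turns the peak into a bias of order

$$B_h=\frac{\varepsilon}{h+\sqrt\varepsilon}.$$

We prove this order from above without assuming that $X$ is ergodic, and from below by an example. The bias increases as $h$ decreases. A selection rule that trusts small bandwidths therefore takes the peak for signal once it has enough data to see it.

For drifts with a bounded second derivative, the table gives the observation times up to which the accuracy $T^{-2/5}$ is obtained. In the second and fourth rows, logarithmic factors are ignored.

| Procedure | Range of $T$ | Status |
|---|---|---|
| Bandwidth $T^{-1/5}$, condition of LS | $\varepsilon^{-5/7}$ | previously known |
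| Data-driven bandwidth, grid down to $1/T$ | $\varepsilon^{-3/2}$ | sharp |
| Bandwidth $T^{-1/5}$ | $\varepsilon^{-5/3}$ | sharp |
| Delayed smoother, data-driven bandwidth | $\varepsilon^{-5/2}$ | sufficient |

Our lower bounds concern the smoother of LS, its selection rule, and the class of procedures described in Section 3.1. They are not minimax bounds over all estimators.

In the parametric averaging problem, Papavasiliou, Pavliotis and Stuart (2009) showed that maximum likelihood is asymptotically unbiased without subsampling. For homogenization, Abdulle et al. (2023) remove the bias by using filtered data in the estimating equation. Our delay is a version of that idea and of the classical use of lagged instruments. Borodavka et al. (2025) estimate homogenized invariant densities nonparametrically. Delattre and Gaïffas (2011) study Lepski's rule without ergodicity, but with martingale errors, which excludes the effect found here. Röckner, Sun and Xie (2019) show how bounds on the averaging error depend on the regularity of the coefficients. We know of no earlier necessary condition for the results of LS.

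Section 2 recalls the estimator. Section 3 treats a given bandwidth and Section 4 a data-driven one. The proofs occupy Section 5.

## 2. The estimator and its error

Let $Q$ be an even $C^\infty$ function supported in $[-1,1]$, with $0\le Q\le1$ and $Q(0)>0$. Put $Q_k(z)=z^kQ(z)$ and

$$\mu_k=\frac1{Th}\int_0^TQ_k(X_t/h)\,dt,\qquad K_h(u)=\frac{\mu_2Q_0(u/h)-\mu_1Q_1(u/h)}{Th\,(\mu_0\mu_2-\mu_1^2)}.$$

The estimator of LS and its observable noise level are

$$\hat f_h=\int_0^TK_h(X_t)\,dX_t,\qquad \sigma_h^2=\int_0^TK_h^2(X_t)\,d\langle X\rangle_t.$$

The $\mu_k$ depend on the whole path, so a stochastic integral of $K_h$ means the corresponding linear combination of two Itô integrals. Set

$$\Delta_h=\sup_{|u|\le h,\ y}|f(u,y)-f(0,y)-uf_u(0,y)|,\qquad s_h=(Th)^{-1/2}.$$

Since $\int K_h(X_t)\,dt=1$ and $\int K_h(X_t)X_t\,dt=0$, we have

$$\hat f_h-\bar f(0)=r_h+\xi_h+\zeta_h.\tag{2.1}$$

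Here $|r_h|\le\Delta_h\int_0^T|K_h(X_t)|\,dt$, and

$$\xi_h=\int_0^TK_h(X_t)g(X_t,Y_t)\,dw_t,\qquad \zeta_h=\int_0^TK_h(X_t)\{a_0(Y_t)+X_ta_1(Y_t)\}\,dt,$$

where $a_0$ and $a_1$ are the functions $f(0,\cdot)$ and $f_u(0,\cdot)$ centred under $p$. The term $\zeta_h$ is the averaging error.

## 3. Accuracy for a given bandwidth

We assume throughout:

- $(A_1)$ The functions $f,g,F,G$ are Lipschitz, and $f$ is differentiable in $u$.
- $(A_2)$ The functions $g,G$ take values in $[g_{\min},g_{\max}]$, with $g_{\min}>0$.
- $(A_3)$ For some $l>0$, $yF(y)\le-ly^2$ for all large $|y|$.

These follow from the assumptions of LS, up to the signs of $g$ and $G$. Where stated, we add their smoothness condition (3.5):

- $(A_4)$ $|f_{uu}(u,y)|\le L$ for all $y$ and all $u$ in a fixed neighbourhood of $0$.

The functions $f,g$ may depend on $\varepsilon$, provided that these constants and $|f(0,0)|$ stay bounded. Unless stated otherwise, limits are taken along sequences with $\varepsilon\to0$, $T\to\infty$ and $1/T\le h\to0$.

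For fixed $0<\mu_-<\mu_+$, the event of regular design is

$$A=\{\mu_-\le\mu_0\le\mu_+\}.$$

The event $A_T$ of LS, with fixed constants, is contained in an event of this form. We say that $Z=O_P(a)$ on $A$ if $Z\mathbf 1_A/a$ is tight.

**Theorem 3.1.** *On $A$,*

$$\hat f_h-\bar f(0)=O_P(\Delta_h+s_h+B_h).$$

*Suppose moreover that*

$$T\min(\varepsilon h,\varepsilon^2/h)\to0.\tag{3.1}$$

*Then, for all $c>1$ and $\lambda\ge1$,*

$$\limsup\ \mathbf P\big(|\hat f_h-\bar f(0)|>c\Delta_h+\lambda\sigma_h,\ A\big)\le C_1\lambda e^{-\lambda^2/2},\tag{3.2}$$

*where $C_1=4\sqrt e\,(1+\log(\mu_+/\mu_-))$.*

Condition (3.1) says that $B_h=o(s_h)$. Its necessity is shown by one fixed system, started at the origin:

$$F(y)=-y,\quad G=\sqrt2,\quad f(u,y)=y-u,\quad g^2(u,y)=1+\tfrac12(|u|\wedge1)\tanh y.\tag{3.3}$$

This system satisfies all the assumptions of LS, with $\Delta_h=0$ and $\bar f(0)=0$. The density $p$ is standard normal. The averaged equation is $dX=-X\,dt+dw$, with invariant density $\rho(u)=\pi^{-1/2}e^{-u^2}$. Whenever (3.3) is used we take $\mu_-<\rho(0)\int Q<\mu_+$. Put

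$$\kappa=\frac12\int y\tanh y\;p(y)\,dy,\qquad b_h=\kappa\sqrt{\frac\varepsilon2}\ \frac{\int Q(z)e^{-|z|h\sqrt{2/\varepsilon}}\,dz}{\int Q(z)\,dz}.$$

Since $Q(0)>0$, we have $b_h\asymp B_h$.

**Theorem 3.2.** *For the system (3.3), $\mathbf P(A)\to1$ and*

$$\hat f_h-\bar f(0)=b_h(1+o_P(1))+\sigma_h\gamma_h,$$

*where $\gamma_h$ converges in law to $N(0,1)$ and $\sigma_h/s_h$ converges in probability to a positive constant. If (3.1) fails, then (3.2) fails for all large $\lambda$, whatever constant is used in place of $C_1$.*

### 3.1. Best accuracy under a smoothness assumption

Under $(A_4)$ we have $\Delta_h\le Lh^2/2$ for small $h$. By Theorems 3.1 and 3.2, the bandwidth $T^{-1/5}$ gives accuracy $T^{-2/5}$ for all systems if and only if $T=O(\varepsilon^{-5/3})$. The choice $h=T^{-1/5}\vee\varepsilon^{1/3}$ gives accuracy

$$T^{-2/5}+\varepsilon^{2/3}.$$

The next result shows that a different kernel, or a different kind of smoother, cannot improve the second term.

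**Theorem 3.3.** *For every small $\varepsilon$ there is a system with $C^\infty$ coefficients, satisfying $(A_1)$–$(A_4)$ with constants independent of $\varepsilon$, such that $|\bar f(0)|\ge c\,\varepsilon^{2/3}$ with $c>0$ absolute, and the following holds. For every bounded measurable $\varphi$, the averages*

$$\frac1T\int_0^T\varphi(X_t)\,dt,\qquad\frac1T\int_0^T\varphi(X_t)\,dX_t,\qquad\frac1T\int_0^T\varphi(X_t)\,d\langle X\rangle_t\tag{3.4}$$

*have almost surely the same limits, as $T\to\infty$ with $\varepsilon$ fixed, as for the system with $f=-u$, $g=1$.*

Consider any estimator that converges, as $T\to\infty$, to a functional of the limits in (3.4). Its limiting error is at least $c\,\varepsilon^{2/3}/2$ for one of the two systems. This covers kernel, local polynomial, projection and spline estimators with any fixed tuning. In the sense of Gyöngy (1986), the two systems have the same stationary Markovian projection.

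## 4. Accuracy for a data-driven bandwidth

In this section we assume that $\sqrt\varepsilon\log T\to0$. Let $h_{\max}=1/\log T$ and

$$\mathcal H=\{2^{-k}h_{\max}:k\ge0\}\cap[1/T,h_{\max}].$$

The event $A$ now refers to the bandwidth $h_{\max}$. We use rule (4.1) of LS with $\lambda_1=\lambda_2=\Lambda$ and their recommended size $\Lambda^2\sim4\log\log T$:

$$\hat h=\max\big\{h\in\mathcal H:\ |\hat f_h-\hat f_\eta|\le\Lambda(\sigma_\eta+3\sigma_h)\ \text{ for all }\eta\in\mathcal H,\ \eta<h\big\}.\tag{4.1}$$

Let $h^*$ be the largest $h\in\mathcal H$ with $\Delta_h\le\Lambda\sigma_h/2$.

**Theorem 4.1.** *(a) If $T\varepsilon^{3/2}/\log\log T\to0$, then*

$$\mathbf P\big(|\hat f_{\hat h}-\bar f(0)|>6\Lambda\sigma_{h^*},\ A\big)\to0.\tag{4.2}$$

*Under $(A_4)$ the error is then $O_P((\log\log T/T)^{2/5})$ on $A$.*

*(b) If $T\varepsilon^{3/2}/\log\log T\to\infty$, the error is $O_P(\sqrt\varepsilon)$ on $A$. For the system (3.3),*

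$$\hat f_{\hat h}-\bar f(0)=\kappa\sqrt{\varepsilon/2}\,(1+o_P(1)),$$

*and the probability in (4.2) tends to one.*

**Remark 4.1.** Longer observation can make the adaptive estimator worse by a power of $\varepsilon$. For (3.3) we have $h^*=h_{\max}$. At $T=\varepsilon^{-3/2}$ the error is at most $\varepsilon^{3/4+o(1)}$, while at $T=\varepsilon^{-3/2}\log(1/\varepsilon)$ it is of exact order $\varepsilon^{1/2}$.

Further, let $T=\varepsilon^{-\alpha}$ with $3/2<\alpha\le5/3$. The fixed bandwidth $T^{-1/5}$ still gives accuracy $T^{-2/5}$ under $(A_4)$. The worst-case loss of rule (4.1) relative to it is then a power of $T$, rather than a power of $\log\log T$.

### 4.1. A delayed smoother

The barrier of Theorem 3.3 can be passed by using two time points. Observe $X$ up to time $T+\delta$, keep the same weights, and put

$$\check f_h=\int_0^TK_h(X_t)\,dX_{t+\delta},\qquad\check\sigma_h^2=\int_0^TK_h^2(X_t)\,d\langle X\rangle_{t+\delta}.$$

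**Theorem 4.2.** *Assume $(A_4)$, and let $\varepsilon\log^2(1/\varepsilon)\le\delta\to0$.*

*(a) On $A$, $\check f_h-\bar f(0)=O_P(h^2+s_h+\delta)$. If $Th\delta^2\to0$, then (3.2) holds for $\check f_h,\check\sigma_h$.*

*(b) If $\delta=T^{-2/5}$, rule (4.1) applied to $\check f_h,\check\sigma_h$ has error $O_P((\log\log T/T)^{2/5})$ on $A$.*

The procedure in (b) does not use the value of $\varepsilon$. It is valid whenever $\varepsilon\log^2(1/\varepsilon)\le T^{-2/5}$.

## 5. Proofs

The letters $c,C$ denote positive constants independent of $\varepsilon,T,h$. We write $Z=O_1(a)$ for $\mathbf E|Z|\le Ca$, and $\mathcal F_t$ for the filtration of $(w,W)$.

We use two known facts. First, $(A_1)$–$(A_3)$ give the Lyapunov condition of Down, Meyn and Tweedie (1995). Hence, for every $k\ge1$ and every measurable $a$ with $|a(y)|\le(1+|y|)^k$,

$$|\mathbf E_ya(Y_t)-\bar a|\le C(1+|y|)^ke^{-ct/\varepsilon}.\tag{5.1}$$

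In particular, all moments of $Y_t$ are bounded uniformly in $t$ and $\varepsilon$. Second, by Proposition 5.1 of LS, a continuous local martingale with $M_0=0$ satisfies, for $\lambda\ge1$ and $0<v<v'$,

$$\mathbf P\big(|M_T|>\lambda\langle M\rangle_T^{1/2},\ v\le\langle M\rangle_T^{1/2}\le v'\big)\le4\sqrt e\,\lambda\big(1+\log(v'/v)\big)e^{-\lambda^2/2}.\tag{5.2}$$

### 5.1. Upper bound for occupation integrals

**Lemma 5.1.** *For each $k$, every measurable $\varphi\ge0$ and $T\ge1$,*

$$\mathbf E\int_0^T\varphi(X_t)(1+|Y_t|)^k\,dt\le CT\int\varphi(u)(1+|u|)\,du.$$

*Proof.* Condition on the whole path of $Y$. The density $q_t$ of $X_t$ solves

$$\partial_tq=\partial_u\big(\tfrac12g^2\partial_uq+\beta q\big),\qquad\beta=gg_u-f,\qquad|\beta|\le C(1+|u|+|Y_t|).$$

We may smooth the coefficients first, since the bound below does not depend on their smoothness.

Apply the Harnack inequality of Aronson and Serrin (1967), rescaled to the cylinder $|t'-t|<r^2$, $|u'-u|<r$. If $r^2\int\sup_{u'}|\beta|^4\,dt'\le1$ on this cylinder, then

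$$q_t(u)\le C\inf_{|u'-u|<r/2}q_{t+r^2/2}(u')\le C/r.$$

The condition is met by

$$\frac1r=C\Big(t^{-1/2}+1+|u|+\Big(\int_{(t-1)_+}^{t+1}Y_s^4\,ds\Big)^{1/2}\Big).$$

Multiply by $(1+|Y_t|)^k\varphi(u)$, take expectations and integrate. ∎

### 5.2. Upper bound for the averaging error

**Lemma 5.2.** *Let $a$ be measurable, with $\bar a=0$ and $|a(y)|\le C(1+|y|)^2$. Let $\Psi$ be smooth and supported in $[-1,1]$. Uniformly in $0<h\le1$, $T\ge1$ and $z$ in a bounded interval,*

$$\frac1{Th}\int_0^T\Psi\Big(\frac{X_t-z}h\Big)a(Y_t)\,dt=O_1\big(B_h+\sqrt{B_h/T}\big).\tag{5.3}$$

*For integrable $\varphi$ supported in a fixed bounded interval,*

$$\frac1T\int_0^T\varphi(X_t)a(Y_t)\,dt=O_1\Big(\big(\sqrt\varepsilon+1/T\big)\int|\varphi|\Big).\tag{5.4}$$

We shall use that $\sqrt{B_h/T}$ is at most $B_h+1/T$, and also at most $\sqrt\varepsilon\,s_h$.

*Proof.* We use a perturbed test function, as in Kushner (1984). The corrector includes the motion of $X$ with the volatility frozen at $z$, which keeps it accurate when $h\le\sqrt\varepsilon$. To shorten the notation, take $z=0$.

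*Step 1: the corrector.* Let $P_s$ be the Brownian semigroup, and put $\Psi_h(u)=\Psi(u/h)$ and $I_s=\int_0^sg^2(0,Y_r)\,dr$. Define

$$v_s(u,y)=\mathbf E_y\big[a(Y_s)\,P_{I_s}\Psi_h(u)\big],\qquad U=\int_0^1v_s\,ds.$$

Write $\ell_s=(h^2+s)^{1/2}$ and $\omega(z)=(1+|z|)^{-6}$. For $g_{\min}^2s\le\alpha\le g_{\max}^2s$ and $j\le4$,

$$|\partial_u^jP_\alpha\Psi_h(u)|\le Ch\,\ell_s^{-j-1}\omega(u/\ell_s).\tag{5.5}$$

To see this, differentiate $\Psi_h$ when $s\le h^2$ and the Gaussian kernel when $s>h^2$.

We claim that, for $j\le2$,

$$|\partial_u^jv_s|\le C(1+|y|)^2\,\nu_s\,h\,\ell_s^{-j-1}\omega(u/\ell_s),\qquad\nu_s=e^{-cs/\varepsilon}+\frac{\varepsilon}{\varepsilon+\ell_s^2}.\tag{5.6}$$

For $s\le\varepsilon$ this follows from (5.5). For $s>\varepsilon$, put $\Phi(\alpha)=\partial_u^jP_\alpha\Psi_h(u)$ and $\alpha_r=I_r+(s-r)g_{\min}^2$. Then

$$\Phi(I_s)=\Phi(\alpha_0)+\int_0^s\Phi'(\alpha_r)\big(g^2(0,Y_r)-g_{\min}^2\big)\,dr.$$

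The first term is deterministic, and the integrand is $\mathcal F_r$-measurable. Multiply by $a(Y_s)$ and apply (5.1), after conditioning on $\mathcal F_r$ in the integral. The result is at most

$$C(1+|y|)^2\big(e^{-cs/\varepsilon}\sup|\Phi|+\varepsilon\sup|\Phi'|\big),$$

with suprema over $[g_{\min}^2s,g_{\max}^2s]$. Since $\Phi'=\frac12\partial_u^{j+2}P_\alpha\Psi_h$, (5.6) follows from (5.5).

Direct integration gives $\int_0^1\nu_s\ell_s^{-1}\,ds\le CB_h$. Let

$$\mathcal D=\tfrac12\big(g^2(u,y)-g^2(0,y)\big)\partial_u^2+f(u,y)\,\partial_u.$$

The coefficient of $\partial_u^2$ is at most $C|u|$, and $|f|\le C(1+|u|+|y|)$. Hence (5.6) gives

$$|U|\le ChB_h(1+|y|)^2,\qquad\int\sup_y\frac{|\mathcal DU|+|v_1|}{(1+|y|)^3}\,(1+|u|)\,du\le ChB_h.\tag{5.7}$$

*Step 2: the martingale.* Fix $\tau$. Conditionally on $Y$, apply Itô's formula to $t\mapsto a(Y_\tau)P_{I_\tau-I_t}\Psi_h(X_t)$, and then project on $\mathcal F_t$. By the Markov property of $Y$, the process $v_{\tau-t}(X_t,Y_t)$, $t\le\tau$, is a martingale plus the time integral of $\mathcal Dv_{\tau-t}(X_t,Y_t)$.

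Integrating over $\tau\in[t,t+1]$ shows that $U_t=U(X_t,Y_t)$ satisfies

$$dU_t=(v_1-v_0+\mathcal DU)(X_t,Y_t)\,dt+dM_t,\qquad v_0=\Psi_ha,$$

where $M$ is a martingale. It has a continuous version because the filtration is Brownian. Itô's formula for $U_t^2$, together with (5.7) and Lemma 5.1, gives

$$\mathbf EM_T^2=\mathbf EU_T^2-U_0^2-2\,\mathbf E\int_0^TU\,(v_1-v_0+\mathcal DU)\,dt\le CTh^2B_h.$$

Consequently,

$$\frac1{Th}\int_0^T\Psi_h(X_t)a(Y_t)\,dt=\frac1{Th}\int_0^T(\mathcal DU+v_1)(X_t,Y_t)\,dt+O_1\big(\sqrt{B_h/T}\big).\tag{5.8}$$

The first term on the right is $O_1(B_h)$ by (5.7) and Lemma 5.1. This proves (5.3).

For (5.4), take $\int\Psi=1$, integrate (5.3) against $\varphi(z)\,dz$, and use $B_h\le\sqrt\varepsilon$. Then let $h\to0$, which Lemma 5.1 permits. ∎

### 5.3. Regularity of the design

Let $\mathsf L^u$ be the semimartingale local time of $X$ at level $u$ and time $T$. Put $\bar g^2=\int g^2(0,y)p(y)\,dy$ and $N=\mathsf L^0/(T\bar g^2)$.

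**Lemma 5.3.** *If $|a(y)|\le C(1+|y|)^2$ and $\varphi$ is integrable and supported in $[-1,1]$, then*

$$\frac1T\int_0^T\varphi(X_t)a(Y_t)\,dt=\bar aN\int\varphi+O_1\Big(\int|\varphi(u)|\big(\sqrt\varepsilon+1/T+|u|\big)\,du\Big).$$

*Proof.* The function $a-\bar a\,g^2(0,\cdot)/\bar g^2$ is centred. By (5.4), it therefore suffices to treat $a=g^2(0,\cdot)$. By Lemma 5.1, we may replace $g^2(0,Y_t)$ by $g^2(X_t,Y_t)$ within the stated error. The integral then becomes $T^{-1}\int\varphi(u)\mathsf L^u\,du$. Finally, Tanaka's formula and Lemma 5.1 give

$$\mathbf E|\mathsf L^u-\mathsf L^0|\le C\big(|u|+T|u|+\sqrt{T|u|}\big)\le C(1+T|u|).\qquad∎$$

Lemmas 5.1 and 5.3 imply in particular that $\mathbf EN\le C$. Put

$$e_h=\sqrt\varepsilon+1/T+h,\qquad M_{k,h}=\int_0^TQ_k(X_t/h)\,g(X_t,Y_t)\,dw_t.$$

By Lemma 5.3,

$$\mu_k=N\!\int Q_k+O_1(e_h),\qquad\frac{\langle M_{j,h},M_{k,h}\rangle}{Th}=N\bar g^2\!\int Q_jQ_k+O_1(e_h).\tag{5.9}$$

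In Section 3 we have $e_h\to0$, and in Section 4 we have $\sum_{h\in\mathcal H}e_h\to0$. So there is an event $E$, with $\mathbf P(E)\to1$, on which the errors in (5.9) are bounded by a deterministic $o(1)$ for all bandwidths under consideration.

Since $\int Q_1=0$, the following hold on $E\cap A$, uniformly in $h$:

$$K_h(u)=\frac{(1+o(1))\,Q_0(u/h)+o(1)\,Q_1(u/h)}{Th\,N\int Q},\qquad\sigma_h^2=(1+o(1))\,\frac{\bar g^2\int Q^2}{N(\int Q)^2}\,s_h^2.\tag{5.10}$$

There $N$ is bounded above and away from zero. Thus $\sigma_h\asymp s_h$, and $\sigma_h$ decreases along $\mathcal H$. Moreover,

$$|r_h|\le(1+o(1))\Delta_h,\qquad\frac{\xi_h}{\sigma_h}=(1+o(1))\frac{M_{0,h}}{\langle M_{0,h}\rangle^{1/2}}+o(1)\frac{M_{1,h}}{\sqrt{Th}}.\tag{5.11}$$

By (5.10), $\zeta_h$ is a combination, with bounded coefficients, of four integrals of the form (5.3). Hence, on $E\cap A$,

$$|\zeta_h|\le Z_h,\qquad\text{where }\ \mathbf EZ_h\le C(B_h+1/T).\tag{5.12}$$

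### 5.4. Proof of Theorem 3.1

By Lemma 5.1, $\mathbf EM_{k,h}^2\le CTh$. The first assertion now follows from (2.1), (5.11) and (5.12).

Under (3.1), both $\zeta_h/\sigma_h$ and the last term in (5.11) tend to zero in probability on $A$. On $E\cap A$, the variable $\langle M_{0,h}\rangle^{1/2}$ lies in a deterministic interval whose endpoints have ratio $(1+o(1))\sqrt{\mu_+/\mu_-}$. Inequality (5.2) then gives (3.2) for $\lambda>1$. For $\lambda=1$ the bound exceeds one. ∎

### 5.5. Proof of Theorem 3.2

*Step 1: $N\to\rho(0)$ in probability.* For (3.3), Itô's formula shows that $\mathbf EX_t^2$ is bounded. The normalized occupation measures of $X$ are therefore tight. For $\Theta\in C_c^\infty$, Itô's formula and (5.4) give

$$\frac1T\int_0^T\big(\tfrac12\Theta''(X_t)-X_t\Theta'(X_t)\big)\,dt\to0\quad\text{in probability}.$$

The only probability law that annihilates all these functions is $\rho(u)\,du$. So the occupation measures converge weakly to it, in probability.

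Apply Lemma 5.3 with $a=1$ and $\varphi=\eta^{-1}Q(\cdot/\eta)$, first for fixed $\eta$, and then let $\eta\to0$. This gives $N\to\rho(0)$. Hence $\mathbf P(A)\to1$, and $\sigma_h/s_h$ converges to a positive constant. By (5.9), (5.11) and the martingale central limit theorem, $\xi_h/\sigma_h$ is asymptotically standard normal.

*Step 2: the averaging error.* Here $r_h=0$, $a_0(y)=y$ and $a_1=0$. In the proof of Lemma 5.2 take $a(y)=y$ and $\Psi=Q_k$, with $k\in\{0,1\}$. Since $g(0,y)=1$, the corrector is explicit:

$$U(u,y)=yH(u),\qquad H=\int_0^1e^{-s/\varepsilon}P_s\Psi_h\,ds.$$

The term $v_1$ carries the factor $e^{-1/\varepsilon}$, and

$$\mathcal DU=\tfrac14(|u|\wedge1)H''(u)\,y\tanh y+H'(u)\,y^2-uH'(u)\,y.$$

By (5.5), for $j=0,1,2$,

$$\int|u|^j\big(|H'|+|u||H''|\big)\,du\le Ch\int_0^1e^{-s/\varepsilon}\ell_s^{\,j-1}\,ds\le ChB_h(h+\sqrt\varepsilon)^j.$$

Apply Lemma 5.3 to the three terms of $\mathcal DU$ on $[-1,1]$. The cases $j=0,1$ bound the resulting error by $ChB_he_h$. The case $j=2$ and Lemma 5.1 give the same bound for the region $|u|>1$. They also let us extend the integrals in the main term to the whole line.

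Now $\int H'=0$, $\int|u|H''=2H(0)$, and $y$ has mean zero. So (5.8) becomes

$$\frac1{Th}\int_0^TQ_k(X_t/h)\,Y_t\,dt=\frac{N\kappa H(0)}h+O_1\big(B_he_h+\sqrt\varepsilon\,s_h\big).$$

For $k=1$, $H$ is odd and $H(0)=0$. For $k=0$, recall that $\int_0^\infty e^{-s/\varepsilon}P_s\,ds$ has kernel $\sqrt{\varepsilon/2}\,e^{-|u|\sqrt{2/\varepsilon}}$. Therefore

$$\kappa H(0)/h=b_h\int Q+O(e^{-1/\varepsilon}).$$

Combining this with (5.10), we obtain

$$\frac{|\zeta_h-b_h|}{B_h+s_h}\to0\quad\text{in probability}.\tag{5.13}$$

In the setting of Section 4 the convergence is uniform over $\mathcal H$, because $\sum_{\mathcal H}e_h\to0$. The stated expansion follows.

*Step 3: necessity.* If (3.1) fails, then along a subsequence $b_h/\sigma_h$ converges in probability to some $\theta\in(0,\infty]$. The probability in (3.2) then has a limit of at least $\mathbf P(N(0,1)>\lambda-\theta)$. The ratio of this quantity to $\lambda e^{-\lambda^2/2}$ tends to infinity with $\lambda$. ∎

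### 5.6. Proof of Theorem 3.3

We choose the stationary density first and then solve for the coefficients. Take $F,G$ as in (3.3), and put

$$\psi(y)=ye^{-y^2},\qquad\psi_1=\psi''-y\psi'.$$

Both functions are odd, and bounded together with their derivatives. Let $\chi\in C_c^\infty(-1,1)$ satisfy $\chi'(0)=\chi''(0)=1$. With $s=\varepsilon^{1/3}$ and a small fixed $\theta>0$, set

$$n(u)=\theta\chi(u),\qquad m(u)=\theta s\chi(u/s),\qquad R(u,y)=\rho(u)+\varepsilon m''(u)\psi(y),$$

$$f=\frac{\rho'/2+n'\psi}R,\qquad g^2=\frac{\rho+2n\psi-2m\psi_1}R.$$

For $|u|\ge1$ we have $f=-u$ and $g=1$. The function $\varepsilon m''=\theta s^2\chi''(u/s)$ and its first two derivatives are $O(\theta)$, and so are $m$ and $m'$. For small $\theta$, conditions $(A_1)$–$(A_4)$ therefore hold uniformly in $\varepsilon$.

Substitution gives

$$\tfrac12(g^2R)_{uu}-(fR)_u+\varepsilon^{-1}(R_{yy}-yR_y)=0.$$

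Hence $R(u,y)p(y)$ is an invariant density of the elliptic diffusion $(X,Y)$, which is consequently ergodic. Since $\psi$ and $\psi_1$ are odd,

$$\int Rp\,dy=\rho,\qquad\int fRp\,dy=\rho'/2=-u\rho,\qquad\int g^2Rp\,dy=\rho.$$

By the ergodic theorem, the limits in (3.4) are those of $dX=-X\,dt+dw$. On the other hand,

$$\bar f(0)=\int\frac{\theta\psi}{\rho(0)+\theta s^2\psi}\,p\,dy=-\pi\theta^2s^2\int\psi^2p\,dy+O(s^4),$$

and $s^2=\varepsilon^{2/3}$. ∎

### 5.7. Proof of Theorem 4.1

We work on $E\cap A$ and begin with a deterministic property of rule (4.1). For any number $\vartheta$ and any $h_1\in\mathcal H$,

$$|\hat f_\eta-\vartheta|\le\Lambda(\sigma_\eta+\sigma_{h_1})\ \text{ for all }\eta\le h_1\quad\Longrightarrow\quad|\hat f_{\hat h}-\vartheta|\le6\Lambda\sigma_{h_1}.\tag{5.14}$$

Indeed, the hypothesis implies that $h_1$ passes the test in (4.1). So $\hat h\ge h_1$, and $|\hat f_{\hat h}-\hat f_{h_1}|\le4\Lambda\sigma_{h_1}$ because $\sigma_h$ decreases. Adding $|\hat f_{h_1}-\vartheta|\le2\Lambda\sigma_{h_1}$ gives (5.14).

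Next, outside an event of probability $o(1)$,

$$|\xi_h|\le\tfrac45\Lambda\sigma_h\qquad\text{for all }h\in\mathcal H.\tag{5.15}$$

To see this, apply (5.2) to $M_{0,h}$ with $\lambda=3\Lambda/4$. Each exceptional probability is at most $(\log T)^{-9/8+o(1)}$, and $\#\mathcal H=O(\log T)$. Since $\langle M_{1,h}\rangle\le CTh$, the exponential martingale inequality gives $|M_{1,h}|\le C\Lambda\sqrt{Th}$ for all $h$, outside an event of probability $o(1)$. Now use (5.11).

*Part (a).* The ratio $B_h/s_h$ is of order $\sqrt T\min(\sqrt{\varepsilon h},\varepsilon/\sqrt h)$. It decays geometrically along the grid on both sides of $h=\sqrt\varepsilon$. By (5.12),

$$\mathbf E\sum_{h\in\mathcal H}Z_h/s_h\le C\big(\sqrt T\varepsilon^{3/4}+T^{-1/2}\big)=o(\Lambda).$$

Thus, outside an event of probability $o(1)$, $|\zeta_h|\le\Lambda\sigma_h/5$ for all $h$. For $\eta\le h^*$ we also have $|r_\eta|\le\Lambda\sigma_{h^*}$. Applying (5.14) with $\vartheta=\bar f(0)$ and $h_1=h^*$ proves (4.2). Under $(A_4)$ we have $h^*\ge c(\Lambda^2/T)^{1/5}$, which gives the stated rate.

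*Part (b).* Fix $K>0$, and choose $h_1\in\mathcal H$ with

$$K\sqrt\varepsilon\le\Lambda s_{h_1}\le2K\sqrt\varepsilon.$$

Then $h_1\asymp\Lambda^2/(K^2T\varepsilon)=o(\sqrt\varepsilon)$, so such a grid point exists. For $\eta\le h_1$ we have $|r_\eta|\le Ch_1=o(\sqrt\varepsilon)$, and

$$\mathbf E\sum_{\eta\le h_1}\frac{Z_\eta}{\Lambda s_\eta}\le\frac CK.$$

By (5.14) and (5.15), the error is at most $CK\sqrt\varepsilon$ on $A$, outside an event of probability $C/K+o(1)$. Taking $K$ large proves the upper bound.

For the system (3.3), we apply (5.14) at the height of the false peak, $\vartheta=\kappa\sqrt{\varepsilon/2}$. For $\eta\le h_1$,

$$|b_\eta-\vartheta|\le C\eta=o(\sqrt\varepsilon).$$

By (5.13) and (5.15), the hypothesis of (5.14) holds with probability tending to one, for every fixed $K>0$. Thus $|\hat f_{\hat h}-\vartheta|\le CK\sqrt\varepsilon$, and $K$ may be arbitrarily small.

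Finally, $h^*=h_{\max}$ for this system, so

$$\frac{\Lambda^2\sigma_{h^*}^2}{\varepsilon}\asymp\frac{\Lambda^2}{T\varepsilon^{3/2}}\,\sqrt\varepsilon\log T\to0.$$

Hence the probability in (4.2) tends to one. ∎

### 5.8. Proof of Theorem 4.2

Decomposition (2.1) holds for $\check f_h$ with the same bound on the first term, with delayed martingales in the second, and with

$$\check\zeta_h=\int_0^TK_h(X_t)\,d_t\,dt,\qquad d_t=f(X_{t+\delta},Y_{t+\delta})-\bar f(X_t).$$

We claim that, on $\{|X_t|\le h\}$,

$$|\mathbf E(d_t\mid\mathcal F_t)|\le C\delta(1+|Y_t|)^2,\qquad\mathbf E(d_t^2\mid\mathcal F_t)\le C(1+|Y_t|)^2.\tag{5.16}$$

Put $J=X_{t+\delta}-X_t$, so that $\mathbf E(J^2\mid\mathcal F_t)\le C\delta(1+|Y_t|)^2$. Conditions $(A_1)$ and $(A_4)$ give

$$d_t=\{f(X_t,Y_{t+\delta})-\bar f(X_t)\}+f_u(X_t,Y_{t+\delta})\,J+O(J^2).$$

By (5.1), the first term has conditional mean at most $C(1+|Y_t|)e^{-c\delta/\varepsilon}\le C\delta(1+|Y_t|)$. In the second term, the Itô part of $J$ has mean zero given $\mathcal F_t$ and the whole path of $Y$. The drift part contributes at most $C\delta(1+|Y_t|)$. This proves the first bound in (5.16). The second follows from $(A_1)$.

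The variables $Q_k(X_t/h)\{d_t-\mathbf E(d_t\mid\mathcal F_t)\}$ are uncorrelated at lags larger than $\delta$. By (5.16) and Lemma 5.1, their integral over $[0,T]$ has variance at most $C\delta Th$. Therefore (5.12) is replaced by

$$|\check\zeta_h|\le\check Z_h,\qquad\mathbf E\check Z_h\le C\big(\delta+\sqrt\delta\,s_h\big).$$

The same argument applies to the bounded variable $g^2(X_{t+\delta},Y_{t+\delta})-\bar g^2$. On $\{|X_t|\le h\}$, its conditional mean is at most $C(h+\sqrt\delta)(1+|Y_t|)$. Since $s_h\le1$, (5.9) holds for the delayed martingales with $e_h+\sqrt\delta$ in place of $e_h$. Consequently (5.10) and (5.11) remain valid, and part (a) follows as in Section 5.4.

In part (b) we have $\sqrt\delta\log T\to0$, so these relations hold uniformly over $\mathcal H$, and so does (5.15). Choose $h_1\asymp(\Lambda^2/T)^{1/5}$, with a constant small enough that $\Delta_{h_1}\le\Lambda\check\sigma_{h_1}/2$ on $E\cap A$. Then

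$$\mathbf E\sum_{\eta\le h_1}\frac{\check Z_\eta}{\Lambda s_\eta}\le C\Big(\frac{\delta}{\Lambda s_{h_1}}+\sqrt\delta\log T\Big)\to0.$$

Property (5.14) now bounds the error by $6\Lambda\check\sigma_{h_1}\asymp(\Lambda^2/T)^{2/5}$. ∎

## References

[1] Abdulle, A., Garegnani, G., Pavliotis, G.A., Stuart, A.M. and Zanoni, A. (2023). Drift estimation of multiscale diffusions based on filtered data. *Found. Comput. Math.* **23**, 33–84.

[2] Aronson, D.G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* **25**, 81–122.

[3] Borodavka, J.I., Hirsch, M., Krumscheid, S. and Zanoni, A. (2025). Nonparametric estimation of homogenized invariant measures from multiscale data via Hermite expansion. arXiv:2510.25521.

[4] Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121**, 2899–2924.

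[5] Down, D., Meyn, S.P. and Tweedie, R.L. (1995). Exponential and uniform ergodicity of Markov processes. *Ann. Probab.* **23**, 1671–1691.

[6] Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* **71**, 501–516.

[7] Kushner, H.J. (1984). *Approximation and Weak Convergence Methods for Random Processes.* MIT Press.

[8] Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

[9] Liptser, R. and Spokoiny, V. (2000). On estimating a dynamic function of a stochastic system with averaging. *Stat. Inference Stoch. Process.* **3**, 225–249. Preprint version: Weierstrass Institute, Berlin.

[10] Papavasiliou, A., Pavliotis, G.A. and Stuart, A.M. (2009). Maximum likelihood drift estimation for multiscale diffusions. *Stochastic Process. Appl.* **119**, 3173–3210.

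[11] Röckner, M., Sun, X. and Xie, L. (2019). Strong and weak convergence in the averaging principle for SDEs with Hölder coefficients. arXiv:1907.09256.
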